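\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gmle}{\Gamma_{\mathrm{MLE}}}
\newcommand{\smin}{\lambda_{\min}}
\newcommand{\smax}{\lambda_{\max}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\den}{\mathrm{den}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
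\DeclareMathOperator{\sech}{sech}

\title{The Price of a Noise Draw:\\ Optimal Sample Efficiency of Annealed Score Matching\\ for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed score matching learns a distribution by fitting its score at randomly drawn levels of Gaussian noise. For Gaussian mixtures with a known shared covariance, \citet{qin} gave an annealed loss whose asymptotic covariance has norm at most $\|\gmle\|_{OP}^2$ times a polynomial in the dimension, the diameter of the means and the covariance parameters. Here $\gmle$ is the asymptotic covariance of maximum likelihood. Later work attained $\gmle$ itself, with a loss that integrates exactly over the noise.

We determine the worst-case cost of using only $m$ noise draws per data point. Consider $K$ components, with means of Mahalanobis diameter $R$ and with $L=\log(e/w_{\min})$, where $w_{\min}$ is the smallest weight. Put $\kappa=\log(eK)+L\log(1+R^2/L)$. For an explicit noise schedule, both the implicit and the denoising loss have asymptotic covariance at most $(1+O(\kappa/m))\,\gmle$ in the positive semidefinite order. This holds in every dimension, with no separation condition, and for every smooth parametrization of the means and weights with invertible Fisher matrix. For $K\ge3$ we prove a matching lower bound: no other distribution or weighting of the noise levels improves on $\kappa$ by more than a constant factor.
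\end{abstract}

\section{Introduction}

Score matching \citep{hyvarinen} fits a model through $\nabla_x\log p_\theta(x)$, which does not involve the normalizing constant. When the data have well-separated modes, it can need exponentially more samples than maximum likelihood \citep{koehler}. The usual remedy is annealing \citep{songermon}: each data point is corrupted with a random amount of Gaussian noise, and the scores of the corrupted distributions are fitted together.

\citet{qin} gave the first statistical guarantee for this remedy. They fit the means of a mixture of Gaussians in $\R^d$, with means of diameter $D$ and a shared covariance with spectrum in $[\smin,\smax]$. Using one noised copy of each data point, their main theorem bounds the asymptotic covariance by
\begin{equation}\label{eq:qr}
\|\Gamma_{SM}\|_{OP}\le\poly(D,d,\smax,\smin^{-1})\,\|\gmle\|_{OP}^2 .
\end{equation}
The overhead relative to maximum likelihood thus contains a polynomial and a factor $\|\gmle\|_{OP}$. The latter is at least $\smax/w_{\min}$, and it diverges when two means approach each other. \citet{chewi} later showed that there is no overhead if the denoising loss of each data point is integrated exactly over the noise vector and over a growing range of noise levels. That objective converges to the negative log-likelihood, and corresponds to infinitely many noise draws per data point.

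This paper finds the overhead for every finite number of draws. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item {\bf A general framework} that compares annealed score matching with maximum likelihood direction by direction (Theorem~\ref{t:frame}). The overhead is the number of noise scales over which Fisher information is lost, plus a curvature term. The Poincar\'e constant enters through its logarithm.

\item {\bf A logarithmic bound for Gaussian mixtures} (Theorem~\ref{t:main}). With $m$ draws per data point, the asymptotic covariance $\Gamma_m$ satisfies
\[
\gmle\preceq\Gamma_m\preceq\Big(1+\frac{C\kappa}{m}\Big)\gmle,\qquad \kappa=\log(eK)+L\log\Big(1+\frac{R^2}{L}\Big),
\]
for a universal constant $C$. Both the means and the weights may be unknown. In the setting of \eqref{eq:qr}, and still with one draw, this gives
\begin{equation}\label{eq:ours}
\|\Gamma_1\|_{OP}\lesssim\log\Big(e+\frac{D^2}{\smin}\Big)\,\log\Big(\frac{e\|\gmle\|_{OP}}{\smax}\Big)\,\|\gmle\|_{OP}.
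\end{equation}

\item {\bf A matching lower bound} (Theorem~\ref{t:lower}). Every distribution and weighting of the noise levels has overhead at least $1+(c\kappa-1)/m$ on some mixture family with the same $K$, $R$ and $L$.
\end{enumerate}

\subsection{Discussion and related work}

{\bf Efficiency of score matching:} \citet{koehler} related the efficiency of score matching to isoperimetry, and \citet{qin} extended this to the generalized losses of \citet{lyu}. Our implicit loss is such a generalized loss, on the same lifted space as in \citet{qin}. It is not their loss: we omit the derivative in the noise level, shape the noise like the component covariance, and change the schedule. Remark~\ref{r:ctld} shows that a change of schedule is necessary.

The efficiency theorem of \citet{chewi} covers general parametric families, and \citet{luo} prove a version for mixed linear regression. \citet{lutke} give finite-sample bounds for the weight of a two-component mixture. All three take exact expectations over the noise, so the variance that we study is absent from their estimators. \citet{miyatake} compares sampled and exactly averaged losses at a fixed noise level, for polynomial approximations of the score.

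{\bf Noise schedules:} The link between integrated score losses and likelihood is known \citep{lyu,songmle,chewi}. Lemma~\ref{l:mean} is a differentiated form of the likelihood identity in \citet{chewi}. Geometrically spaced noise levels go back to \citet{songermon}, and importance sampling of the level to reduce variance appears in \citet{nichol}, \citet{songmle} and \citet{kingma}. Our schedule combines these ideas. What we add is the sharp bound on the resulting statistical error.

{\bf Analytic tools:} The formulas for $J'$ and $\cE'$ below are those of \citet{klartag}. Bernstein inequalities for exponential sums on intervals are classical; see \citet{erdelyi}. The closest result to our Theorem~\ref{t:bern} is by \citet{chenwu}, who treat univariate polynomials under the same weight, also through the matrix of the derivative. We need multivariate exponential sums, and we bound that matrix by a trace argument modeled on \citet{berger}. Reducing estimates for a mixture to its components, as in Theorem~\ref{t:curv}, is also the strategy of \citet{ge} and \citet{qin}.

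\section{Preliminaries}

Throughout, $X\sim p=p_{\theta^*}$ and $Z\sim\gamma=\cN(0,I_d)$ are independent, and
\[
Y_t=X+\sqrt t\,Z,\qquad p_{\theta,t}=p_\theta*\cN(0,tI_d),\qquad s_{\theta,t}=\nabla\log p_{\theta,t},\qquad\tau=1+t .
\]
We drop the subscript $\theta$ at $\theta^*$, and write $\phi$ for the density of $\gamma$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

\subsection{Annealed score matching}

With $y=x+\sqrt t z$, the implicit loss \citep{hyvarinen} and the denoising loss \citep{vincent} are
\[
\ell^{\imp}_\theta(x,t,z)=\tfrac12\|s_{\theta,t}(y)\|^2+\operatorname{div}s_{\theta,t}(y),\qquad
\ell^{\den}_\theta(x,t,z)=\tfrac12\big\|s_{\theta,t}(y)+z/\sqrt t\big\|^2 .
\]
Statements about $\ell_\theta$ apply to both.

\begin{defn}[Annealed estimator with $m$ draws]
A \emph{design} $(r,\alpha)$ is a probability measure $r$ on $[0,\infty)$ and a measurable weight $\alpha(t)>0$. For the denoising loss we require $r(\{0\})=0$. Given i.i.d.\ data $X_1,\dots,X_n\sim p$, draw independent $t_{ij}\sim r$ and $Z_{ij}\sim\gamma$, and minimize
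\[
\widehat D_n(\theta)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\alpha(t_{ij})\,\ell_\theta(X_i,t_{ij},Z_{ij}).
\]
\end{defn}

By integration by parts, the expectation of $\widehat D_n(\theta)-\widehat D_n(\theta^*)$ is
\[
D_{GSM}(\theta)=\frac12\int\alpha(t)\,\E\|s_{\theta,t}(Y_t)-s_t(Y_t)\|^2\,r(dt).
\]
This is the generalized score matching loss of the pair $(Y_t,t)$ for the operator $\sqrt{\alpha(t)}\,\nabla_y$.

\subsection{Dirichlet forms along the heat flow}

Fix a direction $v$ in parameter space, and let $g_t=\langle v,\nabla_\theta\log p_{\theta,t}\rangle$ at $\theta=\theta^*$. Let $F$ be the Fisher matrix of the \emph{clean} data, so that $\gmle=F^{-1}$.

\begin{defn}[Regular family]
The family is \emph{regular} if the following hold. The law $p$ has moments of all orders, and $F$ is invertible. The function $\log p_{\theta,t}(y)$ is smooth for $t\ge0$ and $\theta$ near $\theta^*$. For every $v$, $\E g_0(X)=0$ and $g_t(Y_t)=\E[g_0(X)\mid Y_t]$. Finally, $s_t$, $g_t$ and each of their derivatives in $y$ grow at most polynomially, uniformly for bounded $t$.
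\end{defn}

Let $\cL_t=\Delta+\langle s_t,\nabla\rangle$ be the Langevin generator of $p_t$. We track the information, the Dirichlet form and a curvature term:
\[
J(t)=\E_{p_t}g_t^2,\qquad\cE(t)=\E_{p_t}\|\nabla g_t\|^2,\qquad Q(t)=\E_{p_t}\langle\nabla g_t,(\nabla^2\log p_t)\nabla g_t\rangle .
\]
In particular $J(0)=v^\top Fv$. Let $\psi_t=\langle v,\nabla_\theta\ell_{\theta^*}(X,t,Z)\rangle$ and $V(t)=\E\psi_t^2$. The next lemma is proved in Appendix~\ref{a:prelim}.

\begin{lemma}[Heat flow identities]\label{l:id}
For a regular family:
\begin{enumerate}[label=(\alph*)]
\item $J'=-\cE$.
\item $V^{\imp}=\E_{p_t}(\cL_tg_t)^2=-\cE'+Q$, and $V^{\den}=\cE/t+Q$.
\item $\E[\psi_t\mid X]=\frac{d}{dt}\E[g_t(Y_t)\mid X]$. Moreover, $\E\psi_t=0$ and $\E[\psi_tg_0(X)]=-\cE(t)$.
\end{enumerate}
\end{lemma}

\subsection{Asymptotic efficiency}

Let $\Psi=\alpha(t)\nabla_\theta\ell_{\theta^*}(X,t,Z)$ with $t\sim r$, and let $\bar\Psi=\E[\Psi\mid X]$. The Hessian $H$ of $D_{GSM}$ at $\theta^*$ is given by $v^\top Hv=\int\alpha\,\cE\,dr$. The draws attached to one data point are independent given that point. So the sandwich covariance of the estimator is
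\begin{equation}\label{eq:sandwich}
\Gamma_m=H^{-1}\Big(\frac1m\,\E\Psi\Psi^\top+\Big(1-\frac1m\Big)\E\bar\Psi\bar\Psi^\top\Big)H^{-1}.
\end{equation}
This is the limiting covariance of $\sqrt n(\hat\theta_n-\theta^*)$ under the usual conditions for M-estimators \citep[Chapter~5]{vdv}. Section~\ref{s:frame} bounds the matrix \eqref{eq:sandwich}. For mixtures we also prove the limit theorem.

\section{A Framework for Analyzing Annealed Score Matching}\label{s:frame}

By Lemma~\ref{l:id}(a), $\cE(t)$ is the rate at which noise destroys information. We spread the draws evenly over the scales on which this happens, and add draws where $p_t$ fails to be log-concave. For $0<t_0\le T$, put
\[
\rho_0(t)=\frac1t\min\Big\{\sqrt{t/t_0},\,1,\,\sqrt{T/t}\Big\},\qquad\text{so that}\qquad\int_0^\infty\rho_0=4+\log(T/t_0).
\]

\begin{theorem}[Main, relative efficiency bound]\label{t:frame}
Consider a regular family. Let $\chi\ge0$ be integrable and locally Lipschitz on $(0,\infty)$, with $t^2\chi(t)$ nondecreasing. Suppose that for every direction $v$:
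\begin{enumerate}[label=(\roman*)]
\item (Fine scales) $\cE(t)\le J(0)/t_0$ for $t\le t_0$.
\item (Coarse scales) $J(t)\le TJ(0)/t$ for $t\ge T$.
\item (Curvature) $\int_0^\infty(Q-\chi\cE)_+\,\rho_0^{-1}\,dt\le C_0J(0)$.
\end{enumerate}
Let $\rho=\rho_0+\chi$ and $N=\int_0^\infty\rho$. Use the design $r(dt)=\rho(t)\,dt/N$, $\alpha=N/\rho$. Then, for both losses and every $m\ge1$,
\[
\gmle\preceq\Gamma_m\preceq\Big(1+\frac{(9+C_0)N}{m}\Big)\gmle .
\]
\end{theorem}

\begin{remark}
Each hypothesis is measured against $J(0)$ in the same direction $v$. \citet{qin} bound the covariance of the gradient in operator norm instead, which produces the square in \eqref{eq:qr}.
\end{remark}

The proof treats the two terms of \eqref{eq:sandwich} in turn.

\begin{lemma}[Bounding the variance]\label{l:var}
In the setting of Theorem~\ref{t:frame}, $\E\Psi\Psi^\top\preceq(9+C_0)NF$.
\end{lemma}

\begin{proof}
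We have $\E\langle v,\Psi\rangle^2=N\int V/\rho$. Split the following integral at $t_0$ and $T$. Use (i) on the first piece, and integration by parts and (ii) on the last:
\begin{equation}\label{eq:four}
\int_0^\infty\frac{\cE}{t\rho_0}\,dt\le2J(0)+\big(J(t_0)-J(T)\big)+\Big(J(T)+\int_T^\infty\frac{J(t)}{2\sqrt{tT}}\,dt\Big)\le4J(0).
\end{equation}
Since $\rho\ge\chi$ and $\rho\ge\rho_0$, (iii) gives $\int Q_+/\rho\le\int\cE+C_0J(0)\le(1+C_0)J(0)$. By Lemma~\ref{l:id}(b), $\int V^{\den}/\rho\le(5+C_0)J(0)$.

For the implicit loss, $t^2\rho$ is nondecreasing, so $(1/\rho)'\le2/(t\rho)$ almost everywhere. By \eqref{eq:four},
\[
\int_\varepsilon^U\frac{-\cE'}{\rho}\,dt\le\frac{\cE(\varepsilon)}{\rho(\varepsilon)}+2\int_\varepsilon^U\frac{\cE}{t\rho}\,dt\le\frac{\cE(\varepsilon)}{\rho_0(\varepsilon)}+8J(0).
\]
The boundary term vanishes as $\varepsilon\to0$. Since $V^{\imp}\ge0$, monotone convergence gives $\int V^{\imp}/\rho\le(9+C_0)J(0)$.
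\end{proof}

\begin{lemma}[Hessian and conditional mean]\label{l:mean}
In the setting of Theorem~\ref{t:frame}, $H=F$ and $\bar\Psi=-\nabla_\theta\log p_{\theta^*}(X)$.
\end{lemma}

\begin{proof}
We have $\alpha\,dr=dt$, and $J(\infty)=0$ by (ii). Hence $v^\top Hv=\int\cE\,dt=J(0)$. By Lemma~\ref{l:var}, $\Psi$ is integrable, so Lemma~\ref{l:id}(c) gives, almost surely,
\[
\langle v,\bar\Psi\rangle=\lim_{U\to\infty}\int_0^U\E[\psi_t\mid X]\,dt=\lim_{U\to\infty}\E[g_U(Y_U)\mid X]-g_0(X).
\]
The last limit is zero, because $\E[g_U(Y_U)\mid X]$ has second moment at most $J(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:frame}]
By Lemma~\ref{l:mean}, $\Gamma_m=(1-\frac1m)F^{-1}+\frac1mF^{-1}(\E\Psi\Psi^\top)F^{-1}$. Jensen's inequality and Lemma~\ref{l:var} give $F\preceq\E\Psi\Psi^\top\preceq(9+C_0)NF$.
\end{proof}

\begin{corollary}[Logarithmic dependence on the Poincar\'e constant]\label{c:poincare}
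Consider a regular family such that $\Var_pf\le C_P\E_p\|\nabla f\|^2$ for all $f$. Suppose $\nabla^2\log p_t\preceq\chi(t)I_d$, with $\chi$ as in the first part of Theorem~\ref{t:frame}. Let $B=\sup_{v\ne0}\cE(0)/J(0)$. Then some design achieves
\[
\Gamma_m\preceq\Big(1+\frac9m\Big(4+\log(BC_P)+2\int_0^\infty\chi\Big)\Big)\gmle .
\]
\end{corollary}

\begin{proof}
Condition (iii) holds with $C_0=0$. Since $\cE'=Q-V^{\imp}\le\chi\cE$, (i) holds with $t_0=B^{-1}e^{-\int\chi}$. Poincar\'e constants are subadditive under convolution, so $J'\le-J/(C_P+t)$, and (ii) holds with $T=C_P$. Finally, $BC_P\ge1$ gives $t_0\le T$.
\end{proof}

\section{Benefits and Limits of Annealing: Mixtures of Gaussians}

For mixtures, $C_P$ can be exponential in the squared diameter, and the best pointwise bound on $\nabla^2\log p_t$ grows with the squared diameter. Corollary~\ref{c:poincare} then gives only a polynomial overhead, so we verify the hypotheses of Theorem~\ref{t:frame} directly. Fix an integer $K\ge1$ and reals $R>0$ and $L\ge\log(eK)$, and put
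\[
\kappa=\log(eK)+L\log(1+R^2/L).
\]

\begin{assumption}\label{a:mix}
The family is $p_\theta=\sum_iw_i(\theta)\,\cN(\mu_i(\theta),\Sigma)$, with at most $K$ components and a known $\Sigma\succ0$. The parameter set $\Theta$ is a compact subset of a Euclidean space, and the maps $w_i>0$ and $\mu_i$ are smooth in a neighborhood of it. The point $\theta^*$ is interior and has an invertible Fisher matrix. At $\theta^*$,
\[
\|\Sigma^{-1/2}(\mu_i-\mu_j)\|\le R\qquad\text{and}\qquad\log(e/w_i)\le L\qquad\text{for all }i,j.
\]
\end{assumption}

We apply the estimator to the whitened data $\Sigma^{-1/2}X$. This leaves $\theta$ and $\gmle$ unchanged, so \emph{from now on $\Sigma=I_d$}.

\begin{defn}[Multiscale design]\label{d:design}
The multiscale design is the design of Theorem~\ref{t:frame} with
\[
T=1+R^2,\qquad t_0=\frac1{26K^3T},\qquad\chi(t)=\frac1\tau\min\Big\{128L,\frac{R^2}{\tau}\Big\}.
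\]
\end{defn}

Two estimates supply conditions (i) and (iii).

\begin{theorem}[Bernstein inequality for mixtures]\label{t:bern}
Under Assumption~\ref{a:mix}, $\cE(t)\le26K^3(1+R^2)\,J(t)/\tau$ for every $v$ and every $t\ge0$.
\end{theorem}

\begin{theorem}[Curvature of mixtures]\label{t:curv}
Under Assumption~\ref{a:mix}, the multiscale design satisfies $\int_0^\infty(Q-\chi\cE)_+\,\rho_0^{-1}\,dt\lesssim J(0)$ for every $v$.
\end{theorem}

Together with asymptotic normality, they give the main result.

\begin{theorem}[Main, logarithmic overhead for Gaussian mixtures]\label{t:main}
Let Assumption~\ref{a:mix} hold. Use the multiscale design, either loss, and any $m\ge1$.
\begin{enumerate}
\item The minimizers of $D_{GSM}$ form the set $\Theta^*=\{\theta\in\Theta:p_\theta=p\}$.
\item The distance from any minimizer of $\widehat D_n$ to $\Theta^*$ tends to zero in probability.
\item On every sufficiently small closed ball around $\theta^*$, $\widehat D_n$ has a unique minimizer $\hat\theta_n$ with probability tending to one. It satisfies $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\cN(0,\Gamma_m)$, and for a universal constant $C$,
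\[
\gmle\preceq\Gamma_m\preceq\Big(1+\frac{C\kappa}m\Big)\gmle .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l:normal} gives everything except the last display. The family is regular (Appendix~\ref{a:mixfacts}). Conditions (i), (ii) and (iii) of Theorem~\ref{t:frame} follow from Theorem~\ref{t:bern}, Lemma~\ref{l:coarse} and Theorem~\ref{t:curv}. Using $\min\{a,b\}\le2ab/(a+b)$,
\[
\int_0^\infty\chi\le256\int_1^\infty\frac{LR^2}{\tau(L\tau+R^2)}\,d\tau=256L\log(1+R^2/L).
\]
Also $\log T\le L\log(1+R^2/L)$, since $L\ge1$. Hence $N=4+\log(26K^3T^2)+\int\chi\lesssim\kappa$.
\end{proof}

We comment on three consequences.
\begin{enumerate}[leftmargin=*]
\item In the setting of \citet{qin}, $\theta$ lists the means, and we may take $R^2=D^2/\smin$ and $L=\log(e/w_{\min})$. Moving the lightest mean along a top unit eigenvector of the original $\Sigma$ has Fisher information at most $w_{\min}/\smax$, the value when labels are observed. So $1/w_{\min}\le\|\gmle\|_{OP}/\smax$. Since $\kappa\le L(1+\log(1+R^2))$, this proves \eqref{eq:ours}.
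\item We always have $\kappa\le\log(eK)+R^2$. So there is also a bound that depends neither on the weights nor on the conditioning of $\gmle$.
\item With $m=O(\kappa/\varepsilon)$ draws per data point, every linear functional of $\theta$ is estimated with asymptotic variance within a factor $1+\varepsilon$ of the Cram\'er--Rao bound. This number depends on neither $n$ nor $d$.
\end{enumerate}

To state the lower bound, put $\omega^{\imp}(t)=\tau^{-3}$ and $\omega^{\den}(t)=t^{-1}\tau^{-3}$. These are the functions $V(t)$ for fitting the mean of a single Gaussian. Call a design \emph{admissible} if it has finite gradient variance on that problem, that is, if $\int\alpha^2\omega\,dr<\infty$. The multiscale design is admissible, because $\int\omega/\rho_0<\infty$.

\begin{theorem}[Optimality]\label{t:lower}
There is a universal $c>0$ with the following property. Let $K\ge3$, $R>0$ and $L\ge\log(eK)$. For either loss and every admissible design, some one-parameter family on $\R$ satisfies Assumption~\ref{a:mix} and has
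\[
\Gamma_m\ge\Big(1+\frac{c\kappa-1}m\Big)\gmle\qquad\text{for all }m\ge1.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{t:lower} concerns the worst case over the class covered by Theorem~\ref{t:main}. A particular family may admit a better design. In particular, the second term of $\kappa$ is witnessed by an unknown weight, and we do not claim it is needed when only the means are unknown.
\end{remark}

\begin{remark}\label{r:ctld}
For $\Sigma=I_d$ and a diameter bound $D\ge1$, the schedule of \citet{qin} has density proportional to $e^{-7D^2/\tau}$ on $1\le\tau\le14D^2$. For some mixtures with unknown means, the pair $(Y_t,t)$ then keeps at most a fraction $6\max\{2^{-K},e^{-7D^2/2}\}$ of the Fisher information in some direction (Appendix~\ref{a:lowfine}). No regular estimator based only on those pairs can satisfy the bound of Theorem~\ref{t:main}. One may also read $\gmle$ in \eqref{eq:qr} as the inverse Fisher matrix of the noised pairs. That matrix dominates ours, so our upper bounds hold under this reading too.
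\end{remark}

\subsection{Bounding the fine scales}

When means nearly coincide, $J(0)$ can be tiny because the contributions of different components cancel. Theorem~\ref{t:bern} therefore cannot be proved one component at a time. We use instead that the numerator of $g_0$ is an exponential sum, whose derivatives in a fixed direction span a space of dimension at most $2K$. Differentiation is triangular on that space, and a commutator inequality bounds its off-diagonal entries. The proof is in Appendix~\ref{a:bern}.

\subsection{Bounding the curvature}

The matrix $\nabla^2\log p_t$ is large only near the boundaries between distant components. We show that the region where it exceeds $128L/\tau$ lies in the tail of every component, in one of at most $K$ directions. The Gaussian log-Sobolev inequality charges the mass that a function places there to its derivatives. Those derivatives can be integrated in $t$ exactly by a Hermite expansion. The proof is in Appendix~\ref{a:curv}.

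\subsection{Optimality of the design}

Each term of $\kappa$ has its own obstruction. First, $K$ nearly coincident means can make $g_0$ close to a Hermite polynomial of any degree $k\le K$. Its information is lost at $t\approx1/k$, so the design must cover $\log K$ scales. Second, the weight of a component of mass $e^{-L}$, at distance $\delta$ from the others, is visible to the score only near $\tau\approx\delta^2/L$. A draw on that scale recovers about a $1/L$ fraction of the information, and $\delta$ ranges over $\log(R^2/L)$ scales. Appendix~\ref{a:lower} makes both arguments precise.

\section{Conclusion}

For Gaussian mixtures with a known shared covariance, annealed score matching with one noise draw per data point has optimal worst-case overhead of order $\kappa$, and the excess decays as $1/m$ with more draws. The results are asymptotic in $n$ and do not address the cost of minimizing the loss. We leave open the case of unknown or unequal covariances, and whether dependent draws or weights that vary with the noised point can beat $\kappa$.

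\appendix

\section{Preliminaries}\label{a:prelim}

\subsection{Heat flow identities: proof of Lemma~\ref{l:id}}

Regularity justifies all differentiations and integrations by parts below. Put $\Box=\partial_t-\frac12\Delta-\langle s_t,\nabla\rangle$, so that $\partial_t+\frac12\Delta=\Box+\cL_t$. Since $\E_{p_t}\cL_tu=0$, a smooth $u_t$ with polynomially growing derivatives satisfies
\begin{equation}\label{eq:ito}
\frac d{dt}\E[u_t(Y_t)\mid X]=\E[(\Box+\cL_t)u_t(Y_t)\mid X],\qquad\frac d{dt}\E_{p_t}u_t=\E_{p_t}\Box u_t .
\end{equation}
Both $p_t$ and $g_tp_t$ solve the heat equation, so $\Box g_t=0$. Differentiating gives $\Box\nabla g_t=(\nabla^2\log p_t)\nabla g_t$. Hence
\[
\Box g_t^2=-\|\nabla g_t\|^2,\qquad\Box\|\nabla g_t\|^2=2\langle\nabla g_t,(\nabla^2\log p_t)\nabla g_t\rangle-\|\nabla^2g_t\|_F^2 .
\]
By \eqref{eq:ito}, $J'=-\cE$ and $\cE'=2Q-\E_{p_t}\|\nabla^2g_t\|_F^2$. This proves (a).

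Differentiating the losses in $\theta$ gives
\[
\psi_t^{\imp}=\cL_tg_t(Y_t),\qquad\psi_t^{\den}=\langle\nabla g_t(Y_t),\,s_t(Y_t)+Z/\sqrt t\rangle .
\]
The integrated Bochner formula \citep{bgl} reads $\E_{p_t}(\cL_tg_t)^2=\E_{p_t}\|\nabla^2g_t\|_F^2-Q$, so $V^{\imp}=-\cE'+Q$. Differentiating the convolution that defines $p_t$ gives
\[
\E[Z/\sqrt t\mid Y_t]=-s_t(Y_t),\qquad\Cov(Z/\sqrt t\mid Y_t)=I_d/t+\nabla^2\log p_t(Y_t).
\]
So $V^{\den}=\cE/t+Q$, which proves (b).

Gaussian integration by parts in $Z$ shows that $\E[\psi^{\den}_t\mid X]=\E[\psi_t^{\imp}\mid X]$. The first claim of (c) is then \eqref{eq:ito} with $u_t=g_t$. Finally, $\E\psi_t=\E_{p_t}\cL_tg_t=0$ and $\E[\psi_tg_0(X)]=\E_{p_t}[g_t\cL_tg_t]=-\cE(t)$. \qed

\subsection{Gaussian facts}

We use the following standard facts \citep{bgl}. Let $f=\sum_{k\ge0}f_k$ be the decomposition of $f\in L^2(\gamma)$ by Hermite degree, and let $\|\cdot\|_\gamma$ be the $L^2(\gamma)$ norm. Then
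\[
\E_\gamma\|\nabla f\|^2=\sum_kk\|f_k\|_\gamma^2,\qquad\E_\gamma\|\nabla^2f\|_F^2=\sum_kk(k-1)\|f_k\|_\gamma^2 .
\]
If $G,G'\sim\gamma$ are jointly Gaussian with cross-covariance $\varrho I_d$, then $\E[f(G)\mid G']=\sum_k\varrho^kf_k(G')$. The log-Sobolev inequality \citep{gross} states that $\Ent_\gamma(u^2)\le2\E_\gamma\|\nabla u\|^2$. With the variational formula for entropy, it gives
\begin{equation}\label{eq:lsi}
\E_\gamma[\varphi u^2]\le2\E_\gamma\|\nabla u\|^2+(\E_\gamma u^2)\log\E_\gamma e^{\varphi}
\end{equation}
for every $\varphi\ge0$ and every locally Lipschitz $u\in L^2(\gamma)$.

\subsection{Mixtures along the heat flow}\label{a:mixfacts}

Under Assumption~\ref{a:mix}, $p_t=\sum_iw_i\,\cN(\mu_i,\tau I_d)$. The posterior law of the label given $Y_t=y$ is
\[
\pi_i(y)\propto w_i\exp\big((\langle\mu_i,y\rangle-\|\mu_i\|^2/2)/\tau\big).
\]
Let $\bar\mu$ and $\Cov_\pi(\mu)$ be the mean and covariance of $\mu_i$ under $\pi$. Then $\Tr\Cov_\pi(\mu)\le R^2$, and
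\begin{equation}\label{eq:mix}
\nabla\pi_i=\frac{\pi_i(\mu_i-\bar\mu)}\tau,\qquad s_t=\frac{\bar\mu-y}\tau,\qquad\nabla^2\log p_t=\frac{\Cov_\pi(\mu)}{\tau^2}-\frac{I_d}\tau .
\end{equation}
If $\dot w_i$ and $\dot\mu_i$ denote derivatives in the direction $v$, then
\begin{equation}\label{eq:tangent}
g_t(y)=\sum_i\pi_i(y)\Big(\frac{\dot w_i}{w_i}+\frac{\langle\dot\mu_i,y-\mu_i\rangle}\tau\Big).
\end{equation}
These formulas show that the family is regular.

\begin{lemma}[Coarse scales]\label{l:coarse}
With $T=1+R^2$, we have $\cE(t)\le TJ(0)/t^2$ and $J(t)\le TJ(0)/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Differentiating $g_t(y)=\E[g_0(X)\mid Y_t=y]$ gives $\nabla g_t(y)=t^{-1}\Cov(g_0(X),X\mid Y_t=y)$. Conditioning on the label shows that
\[
\Cov(X\mid Y_t)=(t/\tau)I_d+(t/\tau)^2\Cov_\pi(\mu)\preceq TI_d .
\]
Cauchy--Schwarz gives the first bound. By \eqref{eq:tangent}, $g_t(Y_t)\to\sum_i\dot w_i=0$ as $t\to\infty$, and $|g_t(Y_t)|$ is dominated by a multiple of $1+\|X\|+\|Z\|$. So $J(\infty)=0$, and integrating the first bound gives the second.
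\end{proof}

\section{Bernstein inequality: proof of Theorem~\ref{t:bern}}\label{a:bern}

The substitution $y=\sqrt\tau x$ turns $p_t$ into a mixture with identity covariance and diameter at most $R$. It preserves the form of \eqref{eq:tangent} and multiplies $\cE$ by $\tau$. So it suffices to treat $t=0$. Translate so that $\mu_1=0$, whence $\|\mu_i\|\le R$. Recall that $T=1+R^2$.

\paragraph{Reduction to an exponential sum:} Write $p=\phi h$ and $g_0=f/h$, where
\[
h(x)=\sum_iw_ie^{\langle\mu_i,x\rangle-\|\mu_i\|^2/2},\qquad f(x)=\sum_i(c_i+\langle b_i,x\rangle)e^{\langle\mu_i,x\rangle}
\]
for some $c_i\in\R$ and $b_i\in\R^d$. Let $\nu$ be the measure with density $e^{-U}=\phi/h$. It has Gaussian tails, since $h\ge w_1$. We have $\|\nabla\log h\|=\|\bar\mu\|\le R$ and $\nabla^2U=I_d+\Cov_\pi(\mu)\preceq TI_d$. Since $\nabla g_0=(\nabla f-f\nabla\log h)/h$,
\begin{equation}\label{eq:reduce}
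J(0)=\|f\|_\nu^2,\qquad\cE(0)\le2\|\nabla f\|_\nu^2+2R^2\|f\|_\nu^2 .
\end{equation}

\paragraph{One direction:} Fix a unit vector $\mathbf e$, and let $\partial$ be the derivative along it. Its adjoint in $L^2(\nu)$ is $\partial^*=-\partial+(\partial U)$, and $\partial\partial^*-\partial^*\partial$ is multiplication by $\partial^2U$. So every $u$ of the same form as $f$ satisfies
\begin{equation}\label{eq:comm}
\|\partial^*u\|_\nu^2\le\|\partial u\|_\nu^2+T\|u\|_\nu^2 .
\end{equation}
The operator $\prod_i(\partial-\langle\mu_i,\mathbf e\rangle)^2$ annihilates $f$. Hence $\mathcal V=\operatorname{span}\{\partial^jf:j\ge0\}$ has dimension $q\le2K$, and $\partial$ acts on it with real eigenvalues in $[-R,R]$. By Schur's theorem, $\mathcal V$ has an orthonormal basis $u_1,\dots,u_q$ in which $A_{ij}=\langle u_i,\partial u_j\rangle_\nu$ is upper triangular. The diagonal entries satisfy $|A_{ii}|\le R$. By Bessel's inequality and \eqref{eq:comm},
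\[
\sum_{j\ge i}A_{ij}^2\le\|\partial^*u_i\|_\nu^2\le\sum_{j\le i}A_{ji}^2+T .
\]
Sum this over $i\le k$. The entries of the top left $k\times k$ block cancel, leaving $\sum_{i\le k<j}A_{ij}^2\le kT$. Summing over $k<q$ counts each pair $i<j$ at least once, so $\sum_{i<j}A_{ij}^2\le q^2T/2\le2K^2T$. Thus $\|A\|_{OP}\le R+K\sqrt{2T}$, and
\[
\|\partial f\|_\nu^2\le6K^2T\|f\|_\nu^2 .
\]

\paragraph{All directions:} The gradient of $f$ lies in the span of the $\mu_i$ and $b_i$, which has dimension at most $2K$. Summing over an orthonormal basis of that span gives $\|\nabla f\|_\nu^2\le12K^3T\|f\|_\nu^2$. By \eqref{eq:reduce}, $\cE(0)\le26K^3TJ(0)$. \qed

\section{Curvature bound: proof of Theorem~\ref{t:curv}}\label{a:curv}

Define the functions of $y$
\[
S=\tau^{-1}\Tr\Cov_\pi(\mu),\qquad W=S\cdot\mathbf 1\{S>128L\}.
\]
We first describe $W$ in the coordinates of one component. Put $W_i(z)=W(\mu_i+\sqrt\tau z)$.

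\begin{lemma}[Large curvature occurs only in the tails]\label{l:tail}
Fix a component $i$.
\begin{enumerate}[label=(\alph*)]
\item For each $t$ there is a $1$-Lipschitz function $\zeta\ge0$ with $W_i\le16\zeta^2$ and $\E_\gamma e^{\zeta^2/4}\le2$.
\item $\int_0^\infty\tau^{-1}\,\E_\gamma W_i^2\,dt\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_j=\|\mu_j-\mu_i\|/\sqrt\tau$. Let $\xi_j=\langle z,\mu_j-\mu_i\rangle/\|\mu_j-\mu_i\|$, with $\xi_j=0$ if $\mu_j=\mu_i$. At $y=\mu_i+\sqrt\tau z$,
\begin{equation}\label{eq:post}
\frac{\pi_j}{w_j}=\frac{e^{a_j\xi_j-a_j^2/2}}{\sum_kw_ke^{a_k\xi_k-a_k^2/2}}\le e^{L+a_j\xi_j-a_j^2/2},
\end{equation}
because the denominator is at least $w_i$. Also $S\le\bar a^2$, where $\bar a^2=\sum_j\pi_ja_j^2$.

(a) Let $\xi=\max_j\xi_j\ge0$ and $\zeta=(\xi-2\sqrt L)_+$. Relative entropy is nonnegative, so \eqref{eq:post} gives
\[
0\le\sum_j\pi_j\log\frac{\pi_j}{w_j}\le L+\xi\bar a-\frac{\bar a^2}2\le L+\xi^2-\frac{\bar a^2}4 .
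\]
Hence $S\le4L+4\xi^2\le36L+8\zeta^2$. When $S>128L$, this forces $S\le16\zeta^2$. On $\{\zeta>0\}$ we have $\zeta^2\le\xi^2-4L$. Therefore
\[
\E_\gamma e^{\zeta^2/4}\le1+e^{-L}\sum_j\E_\gamma e^{\xi_j^2/4}\le1+\sqrt2Ke^{-L}\le2 .
\]

(b) Call $j$ \emph{far} if $a_j^2>64L$. The other indices contribute at most $64L$ to $\bar a^2$, so $W_i\le2\sum_{\text{far}}\pi_ja_j^2$. By Cauchy--Schwarz, $W_i^2\le4\sum_{\text{far}}\pi_ja_j^4$. By \eqref{eq:post}, $\E_\gamma\pi_j\le\E_\gamma\sqrt{\pi_j}\le e^{L/2-a_j^2/8}$. Substituting $x=a_j^2$ in the $j$th term gives
\[
\int_0^\infty\E_\gamma W_i^2\,\frac{dt}\tau\le4Ke^{L/2}\int_{64L}^\infty xe^{-x/8}\,dx=4Ke^{L/2}(512L+64)e^{-8L}\lesssim1,
\]
since $K\le e^L$.
\end{proof}

\begin{lemma}\label{l:hardy}
Let $u=\sum_ku_k$ be smooth with polynomially growing derivatives, decomposed by Hermite degree. Then
\[
\E_\gamma\big[W_i\|\nabla u\|^2+W_i^2u^2\big]\lesssim\sum_{k\ge1}k^2\|u_k\|_\gamma^2+u_0^2\,\E_\gamma W_i^2 .
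\]
\end{lemma}

\begin{proof}
By \eqref{eq:lsi} with $\varphi=\zeta^2/4$, we have $\E_\gamma[\zeta^2f^2]\le8\E_\gamma\|\nabla f\|^2+3\E_\gamma f^2$. Let $\tilde u=u-u_0$. Apply this inequality to $\tilde u$, to each partial derivative of $u$, and to $\zeta\tilde u$:
\begin{align*}
\E_\gamma[\zeta^2\tilde u^2]&\le8\E_\gamma\|\nabla u\|^2+3\E_\gamma\tilde u^2,\\
\E_\gamma[\zeta^2\|\nabla u\|^2]&\le8\E_\gamma\|\nabla^2u\|_F^2+3\E_\gamma\|\nabla u\|^2,\\
\E_\gamma[\zeta^4\tilde u^2]&\le16\E_\gamma[\zeta^2\|\nabla u\|^2]+16\E_\gamma\tilde u^2+3\E_\gamma[\zeta^2\tilde u^2].
\end{align*}
All three are therefore $\lesssim\sum_{k\ge1}k^2\|u_k\|_\gamma^2$. Conclude with $W_i\le16\zeta^2$ and $u^2\le2\tilde u^2+2u_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:curv}]
By \eqref{eq:mix}, $\nabla^2\log p_t\preceq(S/\tau)I_d$. Since $S\le R^2/\tau$, we have $S\le\tau\chi+W$. So
\begin{equation}\label{eq:excess}
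(Q-\chi\cE)_+\le\tau^{-1}\E_{p_t}[W\|\nabla g_t\|^2],
\end{equation}
and both sides vanish for $t\ge T$.

Let $f_i(z)=g_0(\mu_i+z)$, with Hermite decomposition $\sum_kf_{i,k}$. Then
\begin{equation}\label{eq:parseval}
\sum_iw_i\sum_k\|f_{i,k}\|_\gamma^2=J(0),\qquad\sum_iw_i\sum_kk\|f_{i,k}\|_\gamma^2=\cE(0).
\end{equation}
Given the label $i$, the vectors $X-\mu_i$ and $(Y_t-\mu_i)/\sqrt\tau$ are standard Gaussians with cross-covariance $\tau^{-1/2}I_d$. Hence, with $z_i=(y-\mu_i)/\sqrt\tau$,
\[
g_t(y)=\sum_i\pi_i(y)\,u^{(i)}(z_i),\qquad u^{(i)}=\sum_k\tau^{-k/2}f_{i,k}.
\]
Differentiate, and use \eqref{eq:mix} and Cauchy--Schwarz:
\[
\|\nabla g_t(y)\|^2\le\frac2\tau\sum_i\pi_i(y)\Big(\|\nabla u^{(i)}(z_i)\|^2+S(y)\,u^{(i)}(z_i)^2\Big).
\]
Now $\pi_ip_t$ is $w_i$ times the density of $\cN(\mu_i,\tau I_d)$, and $WS=W^2$. By \eqref{eq:excess} and Lemma~\ref{l:hardy},
\[
(Q-\chi\cE)_+\lesssim\sum_iw_i\Big(\sum_{k\ge1}k^2\tau^{-k-2}\|f_{i,k}\|_\gamma^2+f_{i,0}^2\,\tau^{-2}\,\E_\gamma W_i^2\Big).
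\]
For $t\le T$ we have $1/\rho_0\le t+t_0\le\tau$. Moreover,
\[
\int_0^\infty(t+t_0)\,k^2\tau^{-k-2}\,dt=\frac{k+t_0k^2}{k+1}\le1+t_0k .
\]
With Lemma~\ref{l:tail}(b) and \eqref{eq:parseval}, this gives $\int(Q-\chi\cE)_+/\rho_0\lesssim J(0)+t_0\cE(0)$. By Theorem~\ref{t:bern}, $t_0\cE(0)\le J(0)$.
\end{proof}

\section{Asymptotic normality}

\begin{lemma}\label{l:normal}
Let Assumption~\ref{a:mix} hold, and use any admissible design. Then parts 1 and 2 of Theorem~\ref{t:main} hold. So do the uniqueness and the limit law in part 3, with $\Gamma_m$ given by \eqref{eq:sandwich}.
\end{lemma}

\begin{proof}
Form $\pi$ and $\bar\mu$ with the parameter $\theta$, at $y=x+\sqrt tz$. By \eqref{eq:mix}, after dropping terms that do not depend on $\theta$,
\[
\ell_\theta^{\imp}=\tau^{-2}\big(\tfrac12\|\bar\mu\|^2-\langle\bar\mu,y\rangle+\Tr\Cov_\pi(\mu)\big),\qquad
\ell_\theta^{\den}=\tau^{-2}\big(\tfrac12\|\bar\mu\|^2+\langle\bar\mu,z/\sqrt t-x\rangle\big).
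\]
Let $P=1+\|x\|+\|z\|$, so that $\|y\|\le\sqrt\tau P$. In this proof, constants in $O(\cdot)$ may depend on the family. The $j$th derivatives of $\pi$ in $\theta$ are $O(P^j)$ for $j\le2$, uniformly in $t$ and $\theta\in\Theta$. Hence $\ell_\theta$ and its first two derivatives in $\theta$ are $O(\sqrt{\omega(t)}\,P^3)$. By admissibility, $\alpha\sqrt\omega P^3$ is square integrable.

The blocks $(X_i,(t_{ij},Z_{ij})_{j\le m})$ are i.i.d. A class of functions that is continuous in a compact parameter and has an integrable envelope obeys the uniform law of large numbers \citep[Example~19.8]{vdv}. So $\widehat D_n-\widehat D_n(\theta^*)$ and its Hessian converge uniformly to $D_{GSM}$ and its Hessian, both of which are continuous.

Gaussian convolution is injective, so $D_{GSM}(\theta)=0$ exactly when $p_\theta=p$. This is part 1, and part 2 follows by compactness. Similarly, if $\cE(t)=0$ for some $t$, then $g_t$ is constant, hence zero. Then $g_0=0$, and so $v=0$. Thus $H\succ0$.

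On a small ball around $\theta^*$ we have $\nabla^2D_{GSM}\succeq H/2$. With probability tending to one, $\widehat D_n$ is strictly convex on that ball, and its minimizer $\hat\theta_n$ tends to $\theta^*$ in probability. Expanding $\nabla\widehat D_n(\hat\theta_n)=0$ gives
\[
\sqrt n(\hat\theta_n-\theta^*)=-(H+o_P(1))^{-1}\sqrt n\,\nabla\widehat D_n(\theta^*).
\]
The central limit theorem now gives the covariance \eqref{eq:sandwich}.
\end{proof}

\section{Lower bound: proof of Theorem~\ref{t:lower}}\label{a:lower}

Fix the loss and an admissible design. For a one-parameter family, put
\[
\eta=\frac{\Gamma_1}{\gmle}=\frac{J(0)\int\alpha^2V\,dr}{(\int\alpha\,\cE\,dr)^2}.
\]
This ratio does not depend on the scale of $v$. By Lemma~\ref{l:id}(c) with $v=1$, $\E[\bar\Psi g_0(X)]=-H$, so $\E\bar\Psi^2\ge H^2/F$. Hence $\eta\ge1$, and \eqref{eq:sandwich} gives
\[
\Gamma_m/\gmle\ge1+(\eta-1)/m .
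\]
Let $\eta^*$ be the supremum of $\eta$ over one-parameter families on $\R$ that satisfy Assumption~\ref{a:mix}. We may assume it is finite. It suffices to prove the two bounds $\eta^*\gtrsim\log K$ and $\eta^*\gtrsim L\log(1+R^2/L)$.

\subsection{Nearly coincident means}\label{a:lowfine}

Write $x=1/\tau$.

\begin{lemma}\label{l:hermite}
For every nonzero $(c_1,\dots,c_K)\in\R^K$, we have $\eta^*\ge J(0)\int\alpha^2V\,dr\,/\,(\int\alpha\,\cE\,dr)^2$ for the functions
\[
J=\sum_kc_k^2x^k,\qquad\cE=\sum_kc_k^2\,kx^{k+1},\qquad V^{\imp}=\sum_kc_k^2\,k^2x^{k+2},\qquad V^{\den}=\frac1t\sum_kc_k^2\,kx^{k+2}.
\]
\end{lemma}

\begin{proof}
Take equal weights and means $\mu_j(\theta)=\varepsilon j+\theta b_j$ for $0\le j<K$, with $\theta^*=0$ and $\varepsilon K\le R$. Let $G(\mu,y)=e^{(\mu y-\mu^2/2)/\tau}$. Then
\[
g_t(y)=\frac{\frac1K\sum_jb_j\,\partial_\mu G(\varepsilon j,y)}{\frac1K\sum_jG(\varepsilon j,y)} .
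\]
The forward difference quotient of order $k-1$ and step $\varepsilon$ of $\partial_\mu G$ at $\mu=0$ is an average of $\partial_\mu^kG$ over $[0,(k-1)\varepsilon]$. Choose the $b_j$ so that the numerator is the sum of these quotients with coefficients $c_k/\sqrt{k!}$. This choice does not depend on $t$ or $y$.

Let $h_k$ be the orthonormal Hermite polynomials. Their generating function gives $\partial_\mu^kG(0,y)=\sqrt{k!}\,\tau^{-k/2}h_k(y/\sqrt\tau)$. So, as $\varepsilon\to0$,
\[
p_t\to\cN(0,\tau),\qquad g_t(y)\to\sum_kc_k\tau^{-k/2}h_k(y/\sqrt\tau),
\]
pointwise and with all derivatives in $y$. For fixed $t$, the integrands defining $J$, $\cE$, $Q$ and $\E_{p_t}(\cL_tg_t)^2$ are bounded by $e^{O(1+|y|)}$ times the density of $\cN(0,\tau)$, uniformly in $\varepsilon$. Hence $J$, $\cE$ and $V$ converge to the stated functions. In particular, Assumption~\ref{a:mix} holds for small $\varepsilon$.

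By Theorem~\ref{t:bern} and Lemma~\ref{l:coarse}, $\cE(t)=O(\tau^{-2})$ uniformly in $\varepsilon$. Also $\int\alpha\tau^{-2}dr<\infty$, because $\tau^{-4}\le\omega$. So $\int\alpha\,\cE\,dr$ converges by dominated convergence. Fatou's lemma applied to $\int\alpha^2V\,dr$ finishes the proof.
\end{proof}

Let $q=\lfloor\log_2K\rfloor$, $\Phi_k=\int\alpha x^{k+1}dr$ and $\Delta_j=\int(x^j-x^{2j})\,dr$. By telescoping, the sum of $\Delta_j$ over $j=1,2,4,\dots$ is at most $1$.

\paragraph{The denoising loss:} Apply Lemma~\ref{l:hermite} with the single degree $k=2j\le K$. By Cauchy--Schwarz,
\[
\frac1{\eta^*}\le\int\frac{\cE^2}{J(0)V^{\den}}\,dr=\int2j(1-x)x^{2j-1}\,dr\le2\Delta_j .
\]
Summing over $j=1,2,4,\dots,2^{q-1}$ gives $\eta^*\ge q/2$.

\paragraph{The implicit loss:} Since $\eta^*\ge1$, we may assume $q\ge6$. Lemma~\ref{l:hermite} with a single degree gives $\int\alpha^2x^{k+2}dr\le\eta^*\Phi_k^2$ for all $k\le K$. Let $4j\le K$, and let $(k,k')$ be $(2j,3j)$ or $(3j,4j)$. Since $2k-k'\ge j$, Cauchy--Schwarz gives
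\[
\Phi_k-\Phi_{k'}=\int\alpha x^{k'/2+1}\cdot x^{k-k'/2}(1-x^j)\,dr\le\Phi_{k'}\sqrt{\eta^*\Delta_j}.
\]
So $\log(\Phi_{2j}/\Phi_{4j})\le2\sqrt{\eta^*\Delta_j}$. Summing over $j=1,2,4,\dots,2^{q-2}$,
\begin{equation}\label{eq:ratio}
\log(\Phi_2/\Phi_{2^q})\le2\sqrt{q\eta^*}.
\end{equation}
Next apply Lemma~\ref{l:hermite} with the two degrees $k\in\{2,2^q\}$ and $c_k^2=1/(k\Phi_k)$. Then $\int\alpha\,\cE\,dr=2$ and $J(0)\ge1/(2\Phi_2)$. Also $\int\alpha^2V\,dr\ge2^q\Phi_{2^q}$, because $\int\alpha^2x^{k+2}dr\ge\Phi_k^2$. Hence $\eta^*\ge2^{q-3}\Phi_{2^q}/\Phi_2$. With \eqref{eq:ratio},
\[
(q-3)\log2\le\log\eta^*+2\sqrt{q\eta^*}\le3\sqrt{q\eta^*}.
\]
So $\eta^*\gtrsim\log K$ for both losses.

\paragraph{Proof of Remark~\ref{r:ctld}:} The Fisher information of $(Y_t,t)$ in the direction $v$ is $\int J\,dr$. Take the mixtures above with the single degree $K$. Since $J(t)\le J(0)$, the ratio $\int J\,dr/J(0)$ tends to $\int\tau^{-K}dr$. The range $\tau\ge7D^2$ shows that the normalizing constant of the schedule is at least $7D^2/e$. Therefore
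\[
\int\tau^{-K}dr\le2e\sup_{\tau\ge1}\tau^{-K}e^{-7D^2/\tau}\le2e\max\{2^{-K},e^{-7D^2/2}\},
\]
where the last step separates $\tau\ge2$ from $\tau\le2$. Since $2e<6$, a small $\varepsilon$ gives the claim.

\subsection{A rare component}

For $w\le1/3$ and $\delta>0$, consider
\[
p_\theta=\theta\,\cN(0,1)+\frac{1-\theta}2\big(\cN(-\delta,1)+\cN(\delta,1)\big),\qquad\theta^*=w .
\]
Define $b>0$ by $e^{b^2/2}=(1-w)/w$. Put $a=\delta/\sqrt\tau$, $z=y/\sqrt\tau$ and $A=e^{(b^2-a^2)/2}$. The posterior probability of the middle component is
\[
\pi(z)=\frac1{1+A\cosh(az)},
\]
and under $p_t$ the variable $z$ has density $w\phi/\pi$. Scale $v$ so that $g_t=\pi-w$. With primes denoting derivatives in $z$, let
\[
M=a(1-\pi)\tanh(az),\qquad S=M'=a^2(1-\pi)\big(\sech^2(az)+\pi\tanh^2(az)\big).
\]
Then $\pi'=-\pi M$, the score of $z$ is $M-z$, and $\tau\cL_tg_t=\pi(zM-S)$. Lemma~\ref{l:id}(b) gives
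\begin{equation}\label{eq:three}
\tau\cE=\mathcal D(a):=w\,\E_\gamma[\pi M^2],\qquad\tau^2V^{\den}\ge w\,\E_\gamma[\pi M^2S],\qquad\tau^2V^{\imp}=wa^2\,\E_\gamma[\pi M^2G^2],
\end{equation}
where now $G=(S-zM)/(aM)=\coth(az)-(M+z)/a$. For fixed $w$, the function $\mathcal D$ does not depend on $\delta$. Since $\pi\le1/A$ and $|M|\le a^2|z|$,
\begin{equation}\label{eq:smalla}
\mathcal D(a)\le wa^4/A .
\end{equation}

\begin{lemma}\label{l:rayleigh}
For both losses and every $a>0$, $\tau^2V\gtrsim a^2\mathcal D(a)$.
\end{lemma}

\begin{proof}
The integrands in \eqref{eq:three} are even, so we work on $z>0$. Let $f=\phi\pi M^2$. We will find an interval $\mathcal I\subset(0,\infty)$ of length $\min\{1,1/a\}$ such that
\begin{equation}\label{eq:window}
|\mathcal I|\inf_{\mathcal I}f\gtrsim\int_0^\infty f\qquad\text{and}\qquad\inf_{\mathcal I}S\gtrsim a^2 .
\end{equation}
The claim for the denoising loss follows at once. For the implicit loss, $-G'\ge(S+1)/a\gtrsim1/|\mathcal I|$ on $\mathcal I$. So the average of $G^2$ over $\mathcal I$ is $\gtrsim1$, and the claim follows again.

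\emph{Case $a\le1$.} Here $A\ge2e^{-1/2}>1$. Take $\mathcal I=[1,2]$. On it, $\pi\gtrsim1/A$, $1-\pi\ge1/2$, $\tanh(az)\gtrsim a$ and $\sech(az)\gtrsim1$. So $f\gtrsim a^4/A$ and $S\gtrsim a^2$. With \eqref{eq:smalla}, this gives \eqref{eq:window}.

\emph{Case $a>1$.} Let $s=az$, $s_0=\max\{0,-\log A\}\le a^2/2$ and $A_+=\max\{1,A\}$. For $s\ge0$, $A\cosh s$ lies between $\frac12A_+e^{s-s_0}$ and $A_+e^{s-s_0}$. If $s<s_0$, then $A_+=1$. Hence
\[
\pi(1-\pi)^2\le\frac2{A_+}e^{-|s-s_0|},\qquad\phi(s/a)\le\phi(s_0/a)\,e^{|s-s_0|/2},
\]
where the second bound uses $s^2\ge s_0^2+2s_0(s-s_0)$. So $\int_0^\infty f\,dz\lesssim a\,\phi(s_0/a)/A_+$.

Take $\mathcal I=\{z:s_0+1\le s\le s_0+2\}$. On it, $\phi(s/a)\ge e^{-3}\phi(s_0/a)$, $\pi\gtrsim1/A_+$, $1-\pi\ge1/2$ and $\tanh s\ge\tanh1$. So $f\gtrsim a^2\phi(s_0/a)/A_+$, which is the first half of \eqref{eq:window}. Finally, either $A_+=1$ and $\pi\gtrsim1$ on $\mathcal I$, or $s_0=0$ and $\sech s\gtrsim1$ on $\mathcal I$. In both cases $S\gtrsim a^2$.
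\end{proof}

\begin{lemma}\label{l:total}
We have $\int_0^\infty\mathcal D(a)\,a^{-3}\,da\lesssim w/b^2$. If $\delta\ge\max\{8,2b\}$, then $J(0)\ge w/2$.
\end{lemma}

\begin{proof}
With $\pi$ evaluated at $a=\delta$, we have $J(0)=w(\E_\gamma\pi-w)\le w$. For every $\delta$,
\[
\int_0^\delta\mathcal D(a)\,\frac{da}a=\frac12\int_0^\infty\cE\,dt\le\frac w2 .
\]
So the range $a\ge b/2$ contributes at most $2w/b^2$ to the integral in the statement. By \eqref{eq:smalla}, the range $a\le b/2$ contributes at most $w\int_0^{b/2}ae^{(a^2-b^2)/2}da\le we^{-3b^2/8}$. This proves the first claim.

If $a=\delta\ge\max\{8,2b\}$ and $|z|\le2$, then $A\cosh(az)\le e^{-3a^2/8+2a}\le e^{-8}$. So $\E_\gamma\pi\ge0.9$, and $J(0)\ge w(0.9-1/3)\ge w/2$.
\end{proof}

\paragraph{Averaging over the separation:} If $R^2\le1000$, then $L\log(1+R^2/L)\le1000\le1000\,\eta^*$, and we are done. Otherwise set
\[
L'=\min\{L,R^2/400\}\ge\log(3e),\qquad w=e^{1-L'}\le1/3,\qquad\delta_0=6\sqrt{L'}.
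\]
Then $L'\lesssim b^2\le2L'$ and $\delta_0\ge\max\{8,2b\}$. For each $\delta\in[\delta_0,R/2]$, the family satisfies Assumption~\ref{a:mix} on a small interval of parameters around $w$. By Cauchy--Schwarz and Lemmas~\ref{l:rayleigh} and~\ref{l:total},
\[
\frac1{\eta^*}\le\frac1{J(0)}\int\frac{\cE^2}V\,dr\lesssim\frac1w\int\frac{\mathcal D(\delta/\sqrt\tau)}{\delta^2/\tau}\,r(dt).
\]
Integrate over $[\delta_0,R/2]$ against $d\delta/\delta$, and exchange the integrals. For each fixed $t$ we have $d\delta/\delta=da/a$, so Lemma~\ref{l:total} gives $\log(R/(2\delta_0))/\eta^*\lesssim1/b^2$. Therefore
\[
\eta^*\gtrsim L'\log\frac{R^2}{144L'} .
\]
If $L'=L$, then $R^2/L\ge400$, and the right side is $\gtrsim L\log(1+R^2/L)$. If $L'=R^2/400$, the right side is $\gtrsim R^2\ge L\log(1+R^2/L)$. Together with Appendix~\ref{a:lowfine}, this gives $\eta^*\gtrsim\kappa$, and any family with $\eta\ge\eta^*/2$ proves Theorem~\ref{t:lower}. \qed

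\end{document}
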